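# A dimension-free Hodges–Lehmann bound for the longitudinal rank sum test in linear mixed models with independent, like-signed effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials in Alzheimer's and Parkinson's disease follow several outcomes over many visits, and the longitudinal rank sum test (LRST) merges them into one comparison. Its sample size depends on rank covariances that are unknown when the trial is planned. For a single measurement, the Hodges–Lehmann bound 0.864 limits the cost of not knowing the distribution. We prove a bound of this kind for any number of outcomes and visits. We assume a linear mixed model with square-integrable marginal densities and independent, finite-variance random effects and errors, each acting in one direction on all the measurements it enters. Under location shifts, the Pitman efficiency of the LRST relative to the mean-based test of the same local hypothesis is then at least 8/17, whatever the distributions. For normal scale mixtures it is at least 0.891. These two constants are not claimed to be optimal. When the marginal shapes are equal, or vary within known limits, the bounds turn means and covariances into a sample size with guaranteed limiting power. The constant 0.864 itself fails for general components, and no positive bound survives if independence or the sign condition is dropped.

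## 1 Introduction

A trial in a neurodegenerative disease rarely rests on one measurement. The Bapineuzumab 302 study [1], for example, recorded a cognitive score and a functional score at six visits after baseline. Such scores can be skewed or heavy-tailed, and they are strongly correlated within a patient. At the planning stage, investigators usually have means, standard deviations and correlations, but not the joint distribution.

The LRST of Xu et al. [2] extends O'Brien's rank sum test [3, 4] to data of this kind. Ghosh et al. [5] derived its power and sample size in terms of rank covariances. They evaluate these under a specified distribution or estimate them from data, and they caution that a normality assumption can give misleading answers. This leaves a basic question open. *Given the means and covariances, how many patients could the LRST need, compared with an analysis of means?*

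For one measurement, Hodges and Lehmann [6] showed that the Wilcoxon test never needs more than 125/108 times the sample size of the $t$-test, in the limit of small shifts. For several measurements, Bickel [7] showed that coordinatewise rank procedures can be arbitrarily inefficient. Høyland [8] and Gastwirth and Rubin [9] calculated efficiencies under particular forms of dependence, including Gaussian models. Universal bounds exist for other procedures, such as serial rank tests [10] and, in structured families, tests based on optimal transport ranks [11]. They do not cover sums of dependent coordinatewise ranks.

The closest general tool is Newman's inequality [12]. For associated variables $X,W$ with distribution functions $F,G$ and densities $f,g$, it gives
$$\operatorname{Cov}\{F(X),G(W)\}\le \|f\|_\infty\|g\|_\infty\operatorname{Cov}(X,W).$$
This yields no universal efficiency bound, because the signal of a rank test is $\int f^2$ and the ratio $\|f\|_\infty/\int f^2$ is unbounded. To our knowledge, no bound free of both the dimension and the distributions has been published, even for the random intercept model.

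This article gives such a bound for linear mixed models with independent, finite-variance components and square-integrable marginal densities. The contributions are:

1. A covariance inequality in which the supremum norms above are replaced by $\int f^2$ and $\int g^2$, at the cost of a factor $17/8$, when the loadings of each component share a sign.
2. The smaller factor $(4/\pi)\log(1+\sqrt2)<1.123$ when the components are normal scale mixtures, and the sharp factor $\pi/3$ if shared loadings are also proportional.
3. The resulting efficiency bounds and sample size formula under small location shifts.
4. Counterexamples showing that independence and the sign condition cannot be dropped.

Section 2.1 recalls the test and Section 2.2 describes the model. Sections 2.3 to 2.5 state the results. Section 3 gives a design calculation, and Section 4 discusses limitations. All proofs are in the appendices.

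## 2 Methods

### 2.1 The longitudinal rank sum test

Suppose that $K$ outcomes are recorded at $T$ visits, and index the $d=TK$ changes from baseline by $l$. There are $n_x$ independent control patients with responses $x_{il}$ and $n_y$ independent treated patients with responses $y_{i'l}$. Put $N=n_x+n_y$. Let $\mathbf X$ and $\mathbf Y$ be generic response vectors, with continuous marginal distribution functions $F_l$ and $G_l$.

The LRST tests $\bar\theta=0$ against $\bar\theta>0$, where
$$\bar\theta=\frac1d\sum_l\{P(X_l<Y_l)-P(X_l>Y_l)\}.$$
Its statistic can be written as
$$T_{LRST}=\frac{d\,\hat\theta}{2\sqrt{\hat v_x/n_x+\hat v_y/n_y}},\qquad \hat\theta=\frac{1}{d\,n_xn_y}\sum_{l,i,i'}\operatorname{sign}(y_{i'l}-x_{il}).$$
Here $\hat v_x$ and $\hat v_y$ are the empirical variances of $\sum_l\hat G_l(x_{il})$ and $\sum_l\hat F_l(y_{i'l})$, and $\hat F_l,\hat G_l$ are empirical distribution functions. The test rejects when $T_{LRST}>z_\alpha$, the upper $\alpha$-quantile of the standard normal law.

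For small treatment effects, the variance components in [5] reduce to
$$c_{ll'}=\operatorname{Cov}\{F_l(X_l),F_{l'}(X_{l'})\}.$$

### 2.2 The linear mixed model

We assume that
$$X_l=\mu_l+\sum_j a_{lj}\,\xi_j,\qquad I_l:=\int f_l^2<\infty, \tag{1}$$
where $f_l$ is the density of $X_l$. The components $\xi_j$ are independent, with mean 0 and variance 1. They represent random effects, innovations and measurement errors. There may be countably many, provided that $\sum_j a_{lj}^2<\infty$. Their laws may all differ, and individual components may be skewed, multimodal or discrete. Write $\Sigma$ for the covariance matrix of $\mathbf X$.

The model is *like-signed* if $a_{lj}a_{l'j}\ge0$ for all $l,l',j$. In that case
$$\sum_j|a_{lj}a_{l'j}|=\Sigma_{ll'}.$$

The usual models for change from baseline are like-signed. A random intercept cancels, a random slope has positive loadings, and the baseline error has loading $-1$ at every visit. An autoregression with coefficient $0\le\phi<1$ contributes $\phi^t-1<0$ times its baseline value, plus innovations with nonnegative loadings. A component shared by several outcomes must move them in the same direction once they are oriented alike.

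Two further properties improve the constants.

- A component is a *normal scale mixture* if it has the law of $\sqrt S\,Z$, where $Z$ is standard normal and $S\ge0$ is independent of $Z$. Examples are the Student, Laplace, logistic and scale-contaminated normal laws.
- A pair $(l,l')$ is *proportional* if $a_{l'j}/a_{lj}$ is the same for all components that enter both measurements. Every pair is proportional in a nested random effects model, a random walk, or a first-order autoregression.

### 2.3 Bounds on the variance components

The first result places no restriction on the shapes of the components.

**Theorem 1.** *In model (1), for all $l,l'$,*
$$|c_{ll'}|\le \frac{17}{8}\,I_lI_{l'}\sum_j|a_{lj}a_{l'j}|. \tag{2}$$
*For a proportional pair, $17/8$ can be replaced by $1.953$. If the model is like-signed, then $c_{ll'}\ge0$.*

The proof is in Appendix A. It applies the Hodges–Lehmann inequality locally to control one component. It then reveals the components in order of their loading ratios, so that their contributions telescope through Gini's mean difference. This is why the constant does not depend on the number of components.

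**Theorem 2.** *If every component in model (1) is a normal scale mixture, then (2) holds with $17/8$ replaced by*
$$\frac4\pi\log(1+\sqrt2)\approx1.1222 .$$
*If the pair is also proportional, (2) holds with $\pi/3$, and this constant is best possible.*

The proof is in Appendix B. Its main step is a decoupling inequality for the cosine of the angle between two randomly scaled vectors.

For a like-signed model, these theorems give
$$0\le c_{ll'}\le M\,I_lI_{l'}\Sigma_{ll'}, \tag{3}$$
with $M$ as in Table 1.

**Table 1.** Constants for like-signed models. None depends on $T$ or $K$.

| Components | Pairs | $M$ | $1/M$, rounded down |
|---|---|---|---|
| Arbitrary | Arbitrary | $17/8$ | 0.470 |
| Arbitrary | All proportional | $1.953$ | 0.512 |
| Normal scale mixtures | Arbitrary | $(4/\pi)\log(1+\sqrt2)$ | 0.891 |
| Normal scale mixtures | All proportional | $\pi/3$ | 0.954 |

### 2.4 Power and sample size calculation

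#### 2.4.1 Power and efficiency

Let treatment shift the response, so that $\mathbf Y$ has the law of $\mathbf X+\boldsymbol\delta$. Put $\mathbf I=(I_1,\dots,I_d)^\top$. To first order, $\bar\theta=2\,\mathbf I^\top\boldsymbol\delta/d$. Up to scale, $\mathbf I^\top\boldsymbol\delta$ is therefore the only linear contrast whose null hypothesis agrees locally with that of the LRST.

We call the two-sample $t$-test applied to $\mathbf I^\top\mathbf X$ and $\mathbf I^\top\mathbf Y$ the *mean test*. If the marginals differ only in location and scale, then $I_l$ is proportional to $1/\sigma_l$, where $\sigma_l^2=\Sigma_{ll}$. The mean test is then O'Brien's test on the sum of standardized responses.

**Theorem 3.** *Fix a like-signed model (1) and a vector $\boldsymbol\Delta$ with $\mathbf I^\top\boldsymbol\Delta>0$. Let $\boldsymbol\delta=h\boldsymbol\Delta$ with $h\downarrow0$, $n_x/n_y\to\lambda\in(0,\infty)$ and $Nh^2\to\nu\in(0,\infty)$. The powers of the mean test and of the LRST converge to $\Phi(\Lambda-z_\alpha)$ and $\Phi(\sqrt{\mathcal E}\,\Lambda-z_\alpha)$, respectively, where*
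$$\Lambda=\frac{\sqrt{\nu\lambda}}{1+\lambda}\,\frac{\mathbf I^\top\boldsymbol\Delta}{\sqrt{\mathbf I^\top\Sigma\,\mathbf I}},\qquad \mathcal E=\frac{\mathbf I^\top\Sigma\,\mathbf I}{\sum_{l,l'}c_{ll'}}. \tag{4}$$
*The Pitman efficiency $\mathcal E$ is at least $1/M$, with $M$ from Table 1.*

#### 2.4.2 Sample size

Let $R$ be the correlation matrix of $\mathbf X$, and let $u_l=\delta_l/\sigma_l$ be the standardized effects. The numbers $w_l=\sigma_lI_l$ depend only on the marginal shapes.

**Corollary 1.** *In the setting of Theorem 3, let $\alpha,\beta\in(0,1/2)$. Let $\mathcal W$ be a compact set of positive vectors that contains a multiple of $\mathbf w$ and on which $\boldsymbol\omega^\top\mathbf u>0$. The LRST has limiting power at least $1-\beta$ at the sample size*
$$N=\left\lceil M\,\frac{(1+\lambda)^2}{\lambda}\,(z_\alpha+z_\beta)^2\max_{\boldsymbol\omega\in\mathcal W}\frac{\boldsymbol\omega^\top R\,\boldsymbol\omega}{(\boldsymbol\omega^\top\mathbf u)^2}\right\rceil. \tag{5}$$
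*If the marginals have a common shape, which need not be known, one may take $\mathcal W=\{(1,\dots,1)^\top\}$.*

Both results are proved in Appendix C. With a common shape, (5) is the normal-theory sample size of the mean test multiplied by $M$.

For unequal shapes, note that $w_l\ge0.268$ always [6]. Its value is about 0.282 for the normal law, 0.354 for the Laplace law and 0.398 for Student's law with three degrees of freedom. The box $\mathcal W=[1,1.5]^d$ covers every combination of shapes in this range.

### 2.5 The role of the assumptions

In the following examples all marginals are identical, so the mean test uses the plain average of the responses. The efficiency is again defined by (4).

**Theorem 4.**

*(a) There is a like-signed random intercept model with $\mathcal E<0.838$.*

*(b) If one component may have loadings of opposite signs, then $\inf\mathcal E=0$, even for $d=2$ and normal scale mixtures.*

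*(c) If the components are only required to be uncorrelated, then the infimum of $\mathcal E$ over $d$ and the distributions is $0$, even with nonnegative loadings.*

The proof is in Appendix D. By part (a), the classical constant 0.864 does not extend to all like-signed models. By Theorem 2, it does extend to those built from normal scale mixtures.

## 3 Numerical Illustration

We evaluate (5) with the Bapineuzumab 302 design values listed in [5]. The treatment differences grow linearly over six visits, reaching 2.21 and 5.38 for the two outcomes. The standard deviations are
$$\begin{pmatrix}4.79&5.43&6.54&7.37&8.15&9.11\\ 10.27&12.85&14.95&15.35&16.87&18.19\end{pmatrix}.$$

For illustration, suppose that each standardized outcome is an equally weighted sum of a shared process and a process of its own. The three processes are independent stationary first-order autoregressions with equal variances and coefficient 0.6, the value used in [2]. The two outcome-specific processes have the same law. The outcomes then have correlation 0.5, the model is like-signed, and the marginals have a common shape.

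These values give $\sum_lu_l=2.252$ and $\sum_{l,l'}R_{ll'}=50.55$. Table 2 shows the resulting sample sizes. They are evaluations of the formula, not simulations. They should not be compared directly with the sample sizes in [5], where the serial correlation is not stated.

**Table 2.** Total sample size for 80% power, with one-sided $\alpha=0.05$ and $\lambda=1$.

| Test and assumption on the innovations | $N$ |
|---|---|
| Mean test | 247 |
| LRST, any normal scale mixtures allowed by (1) | 277 |
| LRST, any laws allowed by (1) | 524 |

In the small-effect approximation, thirty extra patients protect the LRST against all normal scale mixtures in this model.

## 4 Conclusion

In a like-signed linear mixed model with independent components, each rank covariance is controlled by the corresponding ordinary covariance. For small location shifts, the LRST therefore needs at most $17/8$ times as many patients as the mean test, however many outcomes and visits there are. For normal scale mixtures the excess is below 12.3%.

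The optimal constants remain open. The worst-case efficiency lies between $8/17$ and 0.838 for arbitrary components. For normal scale mixtures it lies between 0.891 and $3/\pi$, and we have determined it only when all pairs are proportional.

The power statements are limits for each fixed model and are not uniform over distributions at a given sample size. They do not cover ties, missing visits or treatment effects other than shifts. The comparison is with the linear test of the same local hypothesis, and a differently weighted test may be more powerful against a particular alternative.

## Appendix A: Proof of Theorem 1

### A.1 Setup

Center two measurements and call them $X=\sum a_j\xi_j$ and $W=\sum b_j\xi_j$. Let $F,G$ be their distribution functions and $I_X,I_W$ the integrals of their squared densities. A prime on a random variable denotes an independent copy.

By martingale convergence, $\operatorname{Cov}\{F(X),G(W)\}$ is the limit of the covariances of the conditional expectations given $\xi_1,\dots,\xi_m$. These do not change if the two remaining sums are replaced by copies independent of each other, and neither do $F$ and $G$. It therefore suffices to treat
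$$X=\sum_{j=1}^m a_j\xi_j+\varepsilon,\qquad W=\sum_{j=1}^m b_j\xi_j+\eta, \tag{A1}$$
with $\xi_1,\dots,\xi_m,\varepsilon,\eta$ independent. Absorbing unshared components into $\varepsilon$ and $\eta$, we may assume that every $a_jb_j\ne0$.

We use the Hodges–Lehmann inequality [6]: a density $p$ with variance $v$ satisfies
$$\int p^2\ge\frac1{\kappa\sqrt v},\qquad \kappa=\frac{5\sqrt5}{3}. \tag{A2}$$
Define
$$\gamma_0=\sqrt{15/2},\qquad \tau=\sqrt{54/25},\qquad \gamma_1=\gamma_0/\tau^2 .$$
Then $2\gamma_1\tau=\kappa$ and $\tau<8/5$.

### A.2 One component

In this subsection, $Z$ and $\varepsilon$ are any independent variables with finite variances, and $\sigma^2=\operatorname{Var}Z>0$. Their sum has distribution function $F$ and density $f$, with $I=\int f^2<\infty$. Put
$$H(z)=E\,F(z+\varepsilon),\qquad D(t)=E\,(t-|\varepsilon-\varepsilon'|)_+\quad(t\ge0).$$
Since $Z-Z'$ is symmetric and $\tfrac12(|x+z|+|x-z|)=|x|+(|z|-|x|)_+$, we have
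$$E\,D(|Z-Z'|)=\Gamma(Z+\varepsilon)-\Gamma(\varepsilon), \tag{A3}$$
where $\Gamma(V)=E|V-V'|$ is Gini's mean difference.

**Lemma 1.** *For all $t\ge0$,*
$$D(t)\le I\{\gamma_1t^2+\gamma_0\sigma^2-\gamma_1(\tau\sigma-t)_+^2\}.$$

*Proof.* By scaling, take $\sigma=1$. Fix $u\ge1$ and put $s^2=(2u^2+1)/3$. Partition the line into consecutive intervals of length $2u$. Let $m_i$ be the probability that $\varepsilon$ falls in the $i$th interval. Conditionally on this event, let $V_i$ be the variance of $\varepsilon$ and $f_i$ the density of $Z+\varepsilon$.

Since $f=\sum m_if_i$, we have $I\ge\sum m_i^2\int f_i^2$. Apply (A2) and the tangent bound $v^{-1/2}\ge(3s^2-v)/(2s^3)$ with $v=1+V_i$. This gives
$$2\kappa s^3I\ge\sum_im_i^2(2u^2-V_i)=E\Big[\Big\{2u^2-\tfrac12(\varepsilon-\varepsilon')^2\Big\}\mathbf 1\{\varepsilon,\varepsilon'\text{ lie in the same interval}\}\Big].$$

Now average over a uniform shift of the partition. With $y=|\varepsilon-\varepsilon'|/(2u)$, the indicator has mean $(1-y)_+$. Moreover,
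$$(1-y)(1-y^2)-(1-\tfrac54y)=y(y-\tfrac12)^2\ge0,$$
so $(1-y)_+(1-y^2)\ge(1-\frac54y)_+$. For $t=8u/5$ we obtain $\kappa s^3I\ge u^2D(t)/t$, that is,
$$D(8u/5)\le\tfrac85\,\kappa I\,s^3/u. \tag{A4}$$

Take $u=1$. Because $D(t)/t$ is nondecreasing, (A4) gives $D(t)\le\kappa It$ for $t\le8/5$. This proves the claim in that range, since the claimed bound equals $I\{\kappa t+\gamma_1(t-\tau)_+^2\}$.

For $u\ge1$, the inequality $\frac1{18}+\frac{27}{128}>\frac7{27}$ gives
$$\frac{s^6}{u^2}=\frac{8u^4+12u^2+6+u^{-2}}{27}\le\frac{8u^4}{27}+\frac{u^2}2+\frac{27}{128}=\Big(\sqrt{\tfrac8{27}}\,u^2+\sqrt{\tfrac{27}{128}}\Big)^2 .$$
Substitution in (A4) yields $D(t)\le I(\gamma_1t^2+\gamma_0)$ for $t\ge8/5$. ∎

**Lemma 2.** *With $M_1=1.953$ and $M_2=2.306$:*

*(i) $\{H(z)-H(z')\}^2\le I\,D(|z-z'|)$ for all real $z,z'$;*

*(ii) $\operatorname{Var}H(Z)\le M_1I^2\sigma^2$;*

*(iii) $\Gamma(Z+\varepsilon)-\Gamma(\varepsilon)\le 2M_2I\sigma^2$.*

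*Proof.* (i) For $z'<z$,
$$H(z)-H(z')=\int f(x)\,P(z'+\varepsilon<x\le z+\varepsilon)\,dx .$$
The integral of the squared probability is the expected overlap of $(z'+\varepsilon,z+\varepsilon]$ and $(z'+\varepsilon',z+\varepsilon']$, which is $D(z-z')$. Apply the Cauchy–Schwarz inequality.

(ii) We use the two-point decomposition familiar from the Skorokhod embedding. Let $\mu$ be the law of $Z$ and put $H_0=H-EH(Z)$. We may assume that $m_0=E\,H_0(Z)_+>0$. To each pair with $H_0(z)>0>H_0(z')$, attach the law with masses $p$ at $z$ and $1-p$ at $z'$ under which $H_0$ has mean zero. Give this pair the weight
$$m_0^{-1}\{H_0(z)-H_0(z')\}\,\mu(dz)\,\mu(dz').$$
Together with the restriction of $\mu$ to $\{H_0=0\}$, these laws mix to $\mu$.

Write $E^*$ for integration against these weights, whose total mass is at most one. Then
$$\operatorname{Var}H(Z)=E^*\big[p(1-p)\{H(z)-H(z')\}^2\big],\qquad E^*\big[p(1-p)(z-z')^2\big]\le\sigma^2,$$
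the second by the law of total variance. Part (i) and Lemma 1 now give $\operatorname{Var}H(Z)\le(\gamma_1+\gamma_0/4)I^2\sigma^2$. Finally, $\gamma_1+\gamma_0/4=1.9525\ldots$

(iii) Take $\sigma=1$. By (A3) and Lemma 1,
$$\Gamma(Z+\varepsilon)-\Gamma(\varepsilon)\le I\big\{2\gamma_1+\gamma_0-\gamma_1E(\tau-|Z-Z'|)_+^2\big\}.$$
For $0<t\le\tau$, let $p_t$ be the density of $Z$ plus an independent uniform variable on $[0,t]$. By (A2),
$$E(t-|Z-Z'|)_+=t^2\int p_t^2\ge\frac{t^2}{\kappa\sqrt{1+\tau^2/12}} .$$
For $x\ge0$ we have $(\tau-x)_+^2=2\int_0^\tau(t-x)_+\,dt$. Using $\kappa=2\gamma_1\tau$, we get
$$\gamma_1E(\tau-|Z-Z'|)_+^2\ge\frac{\tau^2}{3\sqrt{1+\tau^2/12}}>0.6628 .$$
Since $2\gamma_1+\gamma_0<5.2744$, the result follows. ∎

### A.3 Any number of components

Return to (A1), and order the components so that $r_j=|b_j/a_j|$ is nonincreasing. Define
$$P_j=E\{F(X)\mid\xi_1,\dots,\xi_j\},\qquad Q_j=E\{G(W)\mid\xi_1,\dots,\xi_j\}.$$
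Let $P_j^*,Q_j^*$ be the same functions with $\xi_j$ replaced by $\xi_j'$. Orthogonality of martingale differences gives
$$\operatorname{Cov}\{F(X),G(W)\}=\operatorname{Cov}(P_m,Q_m)=\sum_{j=1}^m\tfrac12E\{(P_j-P_j^*)(Q_j-Q_j^*)\}. \tag{A5}$$
If every $a_jb_j>0$, each product is nonnegative. This proves the last assertion of the theorem.

Put $\varepsilon_j=X-\sum_{i\le j}a_i\xi_i$, and let $D_j$ be the function $D$ formed from $\varepsilon_j$. By Lemma 2(i),
$$|P_j-P_j^*|\le\big\{I_X\,D_j(|a_j|\,|\xi_j-\xi_j'|)\big\}^{1/2}.$$
This bound does not involve $\xi_1,\dots,\xi_{j-1}$.

Whatever the values of those earlier components, $Q_j-Q_j^*$ is zero or has the sign of $b_j(\xi_j-\xi_j')$. Hence
$$E\big(|Q_j-Q_j^*|\,\big|\,\xi_j,\xi_j'\big)=|q_j(\xi_j)-q_j(\xi_j')|,\qquad q_j(\xi_j)=E\{G(W)\mid\xi_j\}.$$
Lemma 2(ii), applied to $W$ with $Z=b_j\xi_j$, gives $\operatorname{Var}q_j(\xi_j)\le M_1I_W^2b_j^2$.

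By (A3),
$$g_j:=\tfrac12E\,D_j(|a_j|\,|\xi_j-\xi_j'|)=\tfrac12\{\Gamma(\varepsilon_{j-1})-\Gamma(\varepsilon_j)\}.$$
Applying the Cauchy–Schwarz inequality to each term of (A5), we obtain
$$|\operatorname{Cov}\{F(X),G(W)\}|\le\sqrt{M_1I_X}\;I_W\sum_j\sqrt{g_j}\,|b_j|. \tag{A6}$$

The $g_j$ telescope. Lemma 2(iii), with $Z=\sum_{i\le j}a_i\xi_i$, gives
$$\sum_{i\le j}g_i=\tfrac12\{\Gamma(X)-\Gamma(\varepsilon_j)\}\le M_2I_X\sum_{i\le j}a_i^2 .$$
Multiply by $r_j-r_{j+1}\ge0$, where $r_{m+1}=0$, and sum over $j$. This gives $\sum r_jg_j\le M_2I_X\sum|a_jb_j|$. Therefore
$$\sum_j\sqrt{g_j}\,|b_j|\le\Big(\sum_jr_jg_j\Big)^{1/2}\Big(\sum_j\frac{b_j^2}{r_j}\Big)^{1/2}\le\sqrt{M_2I_X}\sum_j|a_jb_j| .$$
Together with (A6) and $M_1M_2<4.504<(17/8)^2$, this proves (2).

For a proportional pair, write $X=Z+\varepsilon$ and $W=rZ+\eta$. Then
$$\operatorname{Cov}\{F(X),G(W)\}^2\le\operatorname{Var}E\{F(X)\mid Z\}\cdot\operatorname{Var}E\{G(W)\mid Z\}. \tag{A7}$$
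Since $|r|\operatorname{Var}Z=\sum|a_jb_j|$, two applications of Lemma 2(ii) give the constant $M_1$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Setup

Sums of independent normal scale mixtures are again normal scale mixtures, so the reduction (A1) applies. We count $\varepsilon$ and $\eta$ as two further components with $a_jb_j=0$. Let $S_j$ be the random variance of $\xi_j$, so that $ES_j=1$, and put
$$A=\sum a_j^2S_j,\qquad B=\sum b_j^2S_j,\qquad C=\sum|a_jb_j|S_j .$$
Then $C\le\sqrt{AB}$. Also $A,B>0$ almost surely, because $X$ and $W$ have densities.

Take the copies $X',W'$ independent of each other, and likewise $A',B'$. We have $E\{F(X)G(W)\}=P(X>X',W>W')$. Sheppard's formula for normal quadrant probabilities gives
$$\operatorname{Cov}\{F(X),G(W)\}=\frac1{2\pi}E\arcsin\frac{\sum a_jb_jS_j}{\sqrt{(A+A')(B+B')}}. \tag{B1}$$

### B.2 A decoupling inequality

**Lemma 3.** *For constants $u,v>0$,*
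$$E\frac{C}{\sqrt{(u+A)(v+B)}}\le EC\cdot E(u+A)^{-1/2}\cdot E(v+B)^{-1/2}.$$

*Proof.* Let $\psi(x)=e^x$ for $x\le0$ and $\psi(x)=1+x$ for $x\ge0$. This function is convex and Lipschitz, and $1+x\le\psi(x)\le e^x$.

Let $c,p,q>0$ and $a,b\ge0$. Let $S\ge0$ be integrable, with independent copies $S',S''$. We claim that
$$E\,\psi\Big(\log\frac{c+abS}{\sqrt{(p+a^2S)(q+b^2S)}}\Big)\le E\,\psi\Big(\log\frac{c+abS}{\sqrt{(p+a^2S')(q+b^2S'')}}\Big). \tag{B2}$$
All the logarithms are integrable. If $ab=0$, the two sides are equal. Otherwise, rescale $c,p,q$ so that $a=b=1$, and assume by symmetry that $p\le q$.

*Case $c\ge q$.* The ratio on the left is at least one, so the left side is one plus its expected logarithm. The ratio on the right has the same expected logarithm. The bound $\psi(x)\ge1+x$ gives (B2).

*Case $c<q$.* We use a classical rearrangement inequality. If $g$ is increasing and $k$ is decreasing, then
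$$E\,\psi\{g(S)+k(S)\}\le E\,\psi\{g(S)+k(S')\}. \tag{B3}$$
Indeed, the numbers $g(s)+k(s')$ and $g(s')+k(s)$ have the same sum as $g(s)+k(s)$ and $g(s')+k(s')$, and are at least as far apart.

Since $c<q$, the function $g(s)=\log(c+s)-\frac12\log(q+s)$ is increasing. Apply (B3) with $k(s)=-\frac12\log(p+s)$. Then condition on $S'$ and apply it again, with $g(s)=\log(c+s)-\frac12\log(p+S')$ and $k(s)=-\frac12\log(q+s)$. This proves (B2).

Now fix $0<c_0\le\sqrt{uv}$. The ratio
$$\rho=\frac{c_0+C}{\sqrt{(u+A)(v+B)}}$$
is at most one, so $E\rho=E\,\psi(\log\rho)$. Apply (B2) to each $S_j$ in turn, conditioning on all the other variables. After the last step, the numerator and the two factors of the denominator are independent. The bound $\psi(x)\le e^x$ then gives
$$E\rho\le(c_0+EC)\,E(u+A)^{-1/2}\,E(v+B)^{-1/2}.$$
Let $c_0\downarrow0$. ∎

### B.3 The general bound

Let $\zeta=U\cos\vartheta$, where $U$ and $\vartheta$ are uniform on $(0,1)$ and $(0,\pi)$, independent of each other and of everything else. Put $p_i=\binom{2i}{i}4^{-i}$. The odd moments of $\zeta$ vanish and $E\zeta^{2k}=p_k/(2k+1)$. Hence
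$$\arcsin x=x\sum_{k\ge0}E(\zeta^{2k})\,x^{2k}.$$

For $y_1,y_2\in[0,1)$, expansion in powers of $\zeta$ gives
$$E\frac1{\sqrt{(1+\zeta y_1)(1+\zeta y_2)}}=\sum_kE(\zeta^{2k})\sum_{i=0}^{2k}p_ip_{2k-i}\,y_1^iy_2^{2k-i}\ge\sum_kE(\zeta^{2k})(y_1y_2)^k .$$
The last step is the arithmetic–geometric mean inequality, since the weights $p_ip_{2k-i}$ are symmetric and sum to one.

Take $y_1=A/(A+A')$ and $y_2=B/(B+B')$. The squared argument of the arcsine in (B1) is at most $y_1y_2$. Therefore
$$|\operatorname{Cov}\{F(X),G(W)\}|\le\frac1{2\pi}E\frac{C}{\sqrt{\{(1+\zeta)A+A'\}\{(1+\zeta)B+B'\}}}. \tag{B4}$$

Condition on $1+\zeta=z$ and on $A',B'$. Apply Lemma 3 with $u=A'/z$ and $v=B'/z$, and integrate over the independent variables $A',B'$. Given $z$, the right side of (B4) is then at most
$$EC\cdot E\{2\pi(zA+A')\}^{-1/2}\cdot E\{2\pi(zB+B')\}^{-1/2}.$$
If $f$ is the density of $X$, the Cauchy–Schwarz inequality gives
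$$E\{2\pi(zA+A')\}^{-1/2}=\int z^{-1/2}f(x/\sqrt z)\,f(x)\,dx\le z^{-1/4}I_X .$$
The same holds for $W$. Thus (2) holds with the constant
$$E(1+\zeta)^{-1/2}=\frac2\pi\int_0^\pi\frac{d\vartheta}{1+\sqrt{1+\cos\vartheta}}=\frac4\pi\int_0^{\pi/2}\frac{d\varphi}{1+\sqrt2\cos\varphi}=\frac4\pi\log(1+\sqrt2).$$

### B.4 Proportional pairs

By (A7), it suffices to prove Lemma 2(ii) with constant $\pi/3$ when $Z$ and $\varepsilon$ are normal scale mixtures.

Let $2V$ be the random variance of $\varepsilon-\varepsilon'$. Then $H(z)=E\,H_V(z)$, where $H_v$ is the distribution function of $Z$ plus an independent $N(0,2v)$ variable. In this subsection, let $S_1,S_2,S_3$ be independent copies of the random variance of $Z$, and put $u_i=S_i+v$. Since $Z+\varepsilon$ has a density, the $u_i$ are almost surely positive for almost every value $v$ of $V$. As in (B1),
$$\operatorname{Var}H_v(Z)=\frac1{2\pi}E\arcsin\frac{S_1}{\sqrt{(u_1+u_2)(u_1+u_3)}}.$$

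Define
$$\vartheta_i=\arctan\frac{u_i}{\sqrt{u_1u_2+u_1u_3+u_2u_3}}.$$
The pairwise products of the tangents sum to one, so $\sum\vartheta_i=\pi/2$. The argument of the arcsine above is $(S_1/u_1)\sin\vartheta_1$. By convexity, the arcsine is at most $(S_1/u_1)\vartheta_1$.

Across the three indices, $S_i/u_i$ is nondecreasing in $u_i$ and $\vartheta_i/u_i$ is nonincreasing. Chebyshev's sum inequality with weights $u_i$ gives
$$\sum_i\frac{S_i}{u_i}\vartheta_i\le\frac\pi2\cdot\frac{\sum S_i}{\sum S_i+3v}.$$
Symmetry and Jensen's inequality now yield $\operatorname{Var}H_v(Z)\le\sigma^2/\{12(\sigma^2+v)\}$. By Minkowski's inequality and another use of Jensen's inequality,
$$\sqrt{\operatorname{Var}H(Z)}\le\frac{\sigma}{\sqrt{12}}E(\sigma^2+V)^{-1/2},\qquad I=E\{2\pi(S_1+S_2+2V)\}^{-1/2}\ge\frac{E(\sigma^2+V)^{-1/2}}{\sqrt{4\pi}} .$$
Hence $\operatorname{Var}H(Z)\le(\pi/3)I^2\sigma^2$.

If $X=W$ is standard normal, the rank covariance is $1/12$ and $I_X^2=1/(4\pi)$. So the constant $\pi/3$ is attained. ∎

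## Appendix C: Proof of Theorem 3 and Corollary 1

Since $f_l\in L^2$, the density of $X_l-X_l'$ is continuous and equals $I_l$ at zero. Hence
$$d\,\bar\theta=2h\,\mathbf I^\top\boldsymbol\Delta+o(h).$$
Put $v=\sum_{l,l'}c_{ll'}$. By Theorem 1, $v\ge d/12>0$.

The statistic $\hat\theta$ is a two-sample U-statistic whose kernel is bounded by one. Its Hoeffding decomposition is
$$\frac d2(\hat\theta-\bar\theta)=\frac1{n_y}\sum_{i',l}\{F_l(y_{i'l})-EF_l(Y_l)\}-\frac1{n_x}\sum_{i,l}\{G_l(x_{il})-EG_l(X_l)\}+O_P(N^{-1}).$$
The contributions of different patients are independent and bounded. Each $F_l$ is uniformly continuous, so the variances of $\sum_lF_l(Y_l)$ and $\sum_lG_l(X_l)$ both tend to $v$.

The Dvoretzky–Kiefer–Wolfowitz and Chebyshev inequalities show that $\hat v_x,\hat v_y\to v$ in probability. By Lindeberg's theorem and Slutsky's theorem,
$$T_{LRST}\ \Rightarrow\ N\Big(\frac{\sqrt{\nu\lambda}}{1+\lambda}\,\frac{\mathbf I^\top\boldsymbol\Delta}{\sqrt v},\,1\Big)=N(\sqrt{\mathcal E}\,\Lambda,\,1).$$
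The ordinary central limit theorem gives the limit $N(\Lambda,1)$ for the mean test. Summing (3) over $l,l'$ gives $\mathcal E\ge1/M$. This proves Theorem 3.

For the corollary, note that $\mathbf I^\top\Sigma\,\mathbf I=\mathbf w^\top R\,\mathbf w$ and $\mathbf I^\top\boldsymbol\delta=\mathbf w^\top\mathbf u$. The ratio in (5) does not change when $\boldsymbol\omega$ is rescaled. With $N$ given by (5), $Nh^2$ therefore converges and $\Lambda^2\ge M(z_\alpha+z_\beta)^2$. It follows that $\sqrt{\mathcal E}\,\Lambda-z_\alpha\ge z_\beta$. ∎

## Appendix D: Proof of Theorem 4

Let $Z_0,Z_1,\dots$ be independent standard normal variables. For exchangeable responses with $c_{12}>0$, formula (4) gives
$$\mathcal E\to I_1^2\,\Sigma_{12}/c_{12}\qquad(d\to\infty). \tag{D1}$$

**(a)** Let $X_l=b+Z_l/\sqrt2$, where the independent intercept $b$ equals $\pm3/4$ with equal probabilities. With $\varphi$ the standard normal density,
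$$\Sigma_{12}=\frac9{16},\qquad I_1=\frac{\varphi(0)+\varphi(3/2)}2,\qquad c_{12}=\frac{\{\Phi(3/2)-1/2\}^2}4 .$$
The limit in (D1) is $0.8371\ldots$

For the remaining parts, fix $p\in(0,1)$. Let $S$ be independent of the $Z_l$, equal to $p^4$ with probability $p$ and to 1 otherwise. The density $f$ of $\sqrt S\,Z_0$ satisfies
$$\int f^2=E\{2\pi(S+S')\}^{-1/2}<1,\qquad \int f^3\ge\frac1{2\sqrt3\,\pi p}.$$

**(b)** Put $V=\sqrt S\,Z_0$, $X_1=V+sZ_1$ and $X_2=-V+sZ_2$. The two responses have the same symmetric distribution function $F$, so
$$F(X_1)+F(X_2)-1=F(V+sZ_1)-F(V-sZ_2).$$
As $s\downarrow0$, the marginal densities remain bounded and converge uniformly to $f$. The displayed quantity divided by $s$ therefore converges in $L^2$ to $f(V)(Z_1+Z_2)$. Since $\operatorname{Var}(X_1+X_2)=2s^2$,
$$\mathcal E\to\frac{(\int f^2)^2}{\int f^3}\le2\sqrt3\,\pi p .$$
Let $p\downarrow0$.

**(c)** Put $X_l=sZ_0+\sqrt S\,Z_l$, with the same $S$ for every $l$. The components are uncorrelated and the loadings are nonnegative. Here $\Sigma_{12}=s^2$ and $I_1<1$. Sheppard's formula gives
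$$c_{12}=\frac1{2\pi}E\arcsin\frac{s^2}{\sqrt{(2s^2+S+S')(2s^2+S+S'')}}\ge\frac{p^3s^2}{4\pi(s^2+p^4)} .$$
With $s=p^2$, the limit in (D1) is at most $8\pi p$. Let $p\downarrow0$. ∎
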